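\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amssymb,amsthm,algorithm,fullpage}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{observation}[theorem]{Observation}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\calQ}{\mathcal{Q}}
\newcommand{\gap}{\mathrm{gap}}

\title{Online Optimization of Piecewise Functions\\ without the Curse of Dimensionality}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider bandit optimization of discontinuous functions over $[0,1]^d$ against an adaptive smoothed adversary. The known regret bounds have exponent $(d+1)/(d+2)$ and grow polynomially with the density bound $\sigma$. Both features are unavoidable if the discontinuities may be dependent and the learner sees only its payoff. We show that both disappear if the discontinuities are axis-parallel and the learner is also told which piece it played in, though not where that piece begins or ends. The regret is then $\tilde O(T^{3/4}\log^{1/4}\sigma)$ in every fixed dimension.

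This follows from a theorem about payoffs built from multivariate distribution functions, which needs no smoothing. For that class we determine the minimax exponent in every dimension: it is $2/3$ for $d=1$ and $3/4$ for all $d\ge2$. As a consequence, a seller who posts prices for any fixed number of options, observes only purchases, and faces worst-case buyers can guarantee regret $\tilde O(T^{3/4})$.
\end{abstract}

\section{Introduction}

This paper is about tuning several parameters at once when the payoff is discontinuous and only one choice can be tried per round. The parameters may control a combinatorial heuristic, as in the framework of \citet{GR}, or they may be the prices on a menu. In both cases a small change can flip a discrete decision, and the payoff jumps.

\citet{CK} introduced a clean model of this situation. The payoff is piecewise constant on an interval, and its discontinuities are drawn independently from adversarial distributions of density at most $\sigma$. They obtained regret $\tilde O(\sqrt T)$ with full information, and $\tilde O(\mathrm{poly}(k,\sigma)T^{2/3})$ with bandit feedback for functions with $k$ pieces. They argued that bandit feedback is the better fit for applications, and they deferred the treatment of several parameters.

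Applications raise two difficulties. There is usually more than one parameter, and the discontinuities are dependent, since they all come from the same input. The dispersion framework of \citet{BDV} handles both by running a bandit algorithm on a grid. Its regret scales as $T^{(d+1)/(d+2)}$, so average regret $\epsilon$ takes about $\epsilon^{-(d+2)}$ rounds. This cost cannot be avoided if the payoff is all that the learner sees.

Often the learner sees slightly more. A seller sees which option was bought, and a program can log the outcomes of its comparisons. These observations say on which side of each discontinuity the chosen point lies, but not where the discontinuity is. We show that they bring the number of rounds down to about $\epsilon^{-4}$, whatever the dimension.

\subsection{Our Results}

The notation $\tilde O$ hides powers of $\log T$ and constants, both of which may depend on $d$.

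\emph{Smoothed piecewise functions.} Suppose that each coordinate has $k$ discontinuities, each with density at most $\sigma$. They may be arbitrarily dependent, and the adversary may be adaptive. The pieces may be constant, linear, or any functions with bounded mixed differences. If the learner sees its payoff and the index of its piece, then regret
\[
\tilde O\big(k^d\,T^{3/4}\log^{1/4}(k\sigma T)\big)
\]
is achievable (Corollary~\ref{cor:smooth}). For $d=1$ the bound is $O(kT^{2/3}\log^{1/3}(k\sigma T))$. Without the index, the regret is $\Omega(\min\{T,\sigma^{d/(d+2)}T^{(d+1)/(d+2)}\})$ already for $k=2$ (Theorem~\ref{thm:curse}).

\emph{The general theorem and its optimality.} Our main theorem concerns payoffs that are known linear combinations of unknown $d$-variate distribution functions, whose values can be observed one point at a time. No smoothing is assumed. Against any $M$ experts, the regret is
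\[
O\big(T^{2/3}\log^{1/3}M\big)\ \text{ for } d=1,
\qquad
\tilde O\big(T^{3/4}\log^{1/4}M\big)\ \text{ for every } d\ge2
\]
(Theorems~\ref{thm:one} and~\ref{thm:main}). Both exponents of $T$ are optimal. The lower bound for $d=1$ is due to \citet{KL}. We prove the one for $d\ge2$ in Theorem~\ref{thm:fund}, using a piecewise constant payoff that the learner observes in every round.

\emph{Pricing against worst-case buyers.} For a menu of $K$ options, the regret against the best prices in hindsight is $\tilde O(T^{3/4})$ for every fixed $K$ (Corollary~\ref{cor:price}). Valuations are arbitrary and may be chosen adaptively. This covers all deterministic mechanisms for selling a fixed number of goods to a single buyer in each round. For the problem of collecting payments from $d\ge4$ agents who must all agree, we show that the exponent lies between $(3d-3)/(4d-3)$ and $3/4$ (Theorem~\ref{thm:revenue}). Thus the rate $T^{2/3}$ of a single posted price does not persist for that problem, and its exponent tends to $3/4$.

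\subsection{Related Work}

\citet{BDP} obtain $\sqrt T$ regret for dispersed functions under semi-bandit feedback. That feedback reveals the entire piece containing the played point, and so it gives away the locations of discontinuities. \citet{MBB} give data structures for smoothed piecewise functions in several dimensions, and in the bandit setting they run Exp3 on a fixed grid. With full information, logarithmic dependence on $\sigma$ against adaptive adversaries is due to \citet{HRS}.

\citet{KL} showed that posting one price against worst-case buyers has regret $\tilde\Theta(T^{2/3})$. The exponent $3/4$ has appeared in bilateral trade, which has two prices, both for smoothed adversaries \citep{CCCFL} and for worst-case adversaries under global budget balance \citep{BCCF}. Our lower bounds follow the many-site hypothesis testing of \citet{CCCFL}. In their problem the feedback does not determine the payoff, whereas in ours it does.

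The closest earlier result is by \citet{CLM}. They show that a \emph{fixed} multivariate distribution function can be learned uniformly on a fine grid from $\epsilon^{-3}\,\mathrm{polylog}(1/\epsilon)$ one-bit queries. This gives dimension-free exponents for fixed-price mechanisms with i.i.d.\ values. Against an adversary there is no fixed distribution to learn, and our contribution is to attain such exponents anyway.

We use several standard tools. The data structure is a range tree \citep{Ben}, truncated in the manner of a sparse grid \citep{Smo}. The weight update, and the use of optimistic estimates to protect the comparator, come from \citet{ACFS}.

\subsection{Discussion}

A distribution function is close to a short combination of its values on a sparse grid, provided that the grid is adapted to the distribution. An adversary can always put its mass where the grid is coarse. We therefore adapt the grid to the \emph{learner's} current distribution over actions. For every adversarial choice, the approximation error is then small on average over the learner's actions. It may still be large at the best action, which can have negligible weight. Monotonicity lets us make the error one-sided, so that this action is never underestimated. Smoothing is needed only to replace the continuum by finitely many experts, which is why $\sigma$ enters through a logarithm.

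Some questions remain. The exponent $3/4$ is optimal for the general class, but we do not prove it optimal for piece-index feedback or for single-buyer menus. Our bounds have factors exponential in $d$. Finally, our running time is polynomial in $T$ for fixed $d$, whereas that of \citet{CK} on the interval is polylogarithmic.

\section{Setting}

We write $x\le y$ for the coordinatewise order and $\one$ for the all-ones vector. For $x\le y$ and $J\subseteq[d]$, the mixed difference of $F$ is
\[
\Delta_JF(x,y)=\sum_{S\subseteq J}(-1)^{|J\setminus S|}F(y_S,x_{[d]\setminus S}).
\]
Throughout, $T\ge2$ is known. The adversary may use the whole past, but not the learner's random choices in the current round.

\medskip\noindent{\bf Smoothed piecewise functions.} Round $t$ proceeds as follows.
\begin{enumerate}
\item The adversary draws thresholds $a_{t,j,i}\in[0,1]$, for $j\in[d]$ and $i\in[k]$, from a joint distribution of its choice. Given the past, each single threshold must have density at most $\sigma$.
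\item Let $r_{t,j}(s)=|\{i:a_{t,j,i}\le s\}|$. The \emph{index} of $x$ is $(r_{t,j}(x_j))_{j\in[d]}$, and a \emph{piece} is the set of points with a given index.
\item Knowing the thresholds, the adversary picks $f_t:[0,1]^d\to[0,1]$. It must satisfy $|\Delta_Jf_t(x,y)|\le\prod_{j\in J}(y_j-x_j)$ for all $J$ and all $x\le y$ in the same piece. Piecewise constant functions qualify.
\item The learner plays $x_t$, and sees $f_t(x_t)$ and the index of $x_t$.
\end{enumerate}
The regret is $\sup_x\sum_tf_t(x)-\sum_tf_t(x_t)$.

\medskip\noindent{\bf Cumulative payoffs.} Call $F:[0,1]^d\to[0,\infty)$ \emph{cumulative} if all its mixed differences are nonnegative, and write $\|F\|=F(\one)$. Distribution functions are cumulative. So is any product of nonnegative nondecreasing functions of distinct coordinates.

The learner knows a set $X$ of actions and a number $B\ge1$. For each $l\in[m]$ it also knows maps $c_l:X\to[-1,1]$ and $\phi_l:X\to[0,1]^d$. Round $t$ proceeds as follows.
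\begin{enumerate}
\item The adversary picks cumulative functions $F_{t,1},\dots,F_{t,m}$ with $\|F_{t,l}\|\le1$, such that
\[
f_t(x)=B\sum_{l=1}^mc_l(x)F_{t,l}(\phi_l(x))\in[0,1]\qquad\text{for all }x\in X.
\]
\item Each of $M\ge3$ experts recommends an action $x_{t,i}\in X$. The recommendations are adversarial, and the learner sees them.
\item The learner does one of two things. It may play an action $x\in X$, earning $f_t(x)$ and seeing $F_{t,l}(\phi_l(x))$ for each $l$. Or it may \emph{probe} a pair $(l,y)$ with $y\in[0,1]^d$, earning some nonnegative payoff and seeing $F_{t,l}(y)$.
\end{enumerate}
The regret is $\max_i\sum_tf_t(x_{t,i})$ minus the learner's total payoff. In all our applications a probe is carried out by an ordinary play.

Two observations reduce the first model to the second.

\begin{observation}\label{obs:jordan}
A smoothed piecewise function is a cumulative payoff with $m=2$ and $B=2(2k+4)^d$. Playing $y$ reveals the values of both cumulative functions at $y$.
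\end{observation}
\begin{proof}
Drop the subscript $t$. Put $\rho_j(s)=1+s+r_j(s)$ and $H(x)=2^d\prod_j\rho_j(x_j)$. Then $H$ is cumulative and $H\le(2k+4)^d$.

Fix $x\le y$ and $J$. Let $J_1=\{j\in J:r_j(y_j)>r_j(x_j)\}$ and $J_0=J\setminus J_1$. Then $\Delta_Jf(x,y)$ is a signed sum of $2^{|J_1|}$ differences $\Delta_{J_0}f$, each taken inside one piece. Hence
\[
|\Delta_Jf(x,y)|\le2^d\prod_{j\in J_0}(y_j-x_j)\le2^d\prod_{j\in J}\big(\rho_j(y_j)-\rho_j(x_j)\big)\le\Delta_JH(x,y).
\]
So $F_1=(f+H)/B$ and $F_2=H/B$ are cumulative and at most $1$, and $f=B(F_1-F_2)$. The index of $y$ determines $H(y)$.
\end{proof}

\begin{observation}\label{obs:round}
Let $G=\lceil k\sigma T\rceil$. Let $Z_{j,s}$ count the rounds in which some threshold of coordinate $j$ lies in $[s/G,(s+1)/G]$. Then $\E\sum_j\max_sZ_{j,s}\le d(2+\ln G)$. Consequently, restricting the comparator to $\{0,1/G,\dots,1\}^d$ changes the expected regret by at most $d(3+\ln G)$.
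\end{observation}
\begin{proof}
Given the past, a round is counted in $Z_{j,s}$ with probability at most $1/T$. So $\E e^{Z_{j,s}}\le(1+(e-1)/T)^T\le e^2$. Summing over $s$ and applying Jensen's inequality gives the first claim.

Now round $x$ to a neighboring grid point. In every round not counted by one of the $d$ intervals involved, both points lie in the same piece. Their payoffs then differ by at most $d/G\le d/T$.
\end{proof}

\section{Bandit Setting}

Section~\ref{sec:curse} shows that some feedback beyond the payoff is necessary. Section~\ref{sec:alg} gives the algorithm, Section~\ref{sec:tree} builds the data structure on which it rests, and Section~\ref{sec:one} treats dimension one.

\subsection{Lower Bound for Payoff-Only Feedback}\label{sec:curse}

All our lower bounds use the following standard testing argument.

\begin{lemma}\label{lem:test}
Consider i.i.d.\ instances indexed by $0$ and by a parameter $\theta$ with prior $\pi$. On instance $\theta$, playing $x$ has expected payoff $g_\theta(x)$, and the feedback is one bit with mean $b_\theta(x)$. Let $g^*=\max g_0$ and $\gap(x)=g^*-g_0(x)$. Suppose that $h,\kappa>0$ and sets $S_\theta$ satisfy the following.
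\begin{enumerate}
\item[(i)] $\max g_\theta\ge g^*+h$, and $g_\theta\le g^*$ outside $S_\theta$.
\item[(ii)] $\pi\{\theta:x\in S_\theta\}\le1/8$ for every $x$.
\item[(iii)] $\E_{\theta\sim\pi}\dfrac{(b_\theta(x)-b_0(x))^2}{b_\theta(x)(1-b_\theta(x))}\le\kappa(\gap(x)+h)$ for every $x$, where $0/0=0$.
\end{enumerate}
Choose instance $0$ with probability $1/2$, and otherwise draw $\theta\sim\pi$. If $\kappa hT\le1/16$, then every algorithm has expected regret at least $hT/4$.
\end{lemma}
\begin{proof}
Let $R_0$ be the expectation of $\sum_t\gap(x_t)$ on instance $0$. If $R_0>hT$ we are done, so assume $R_0\le hT$.

The fraction in (iii) bounds the relative entropy between the two laws of the feedback bit. By the chain rule, the relative entropy between the transcripts on $0$ and on $\theta$ is at most $\kappa(R_0+hT)\le1/8$, on average over $\theta$. By Pinsker's inequality, their average total variation distance is at most $1/4$.

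Together with (ii), this shows that on instance $\theta$ the expected fraction of rounds spent in $S_\theta$ averages at most $3/8$. By (i), each of the other rounds costs at least $h$.
\end{proof}

The next theorem adapts the bump construction for Lipschitz bandits \citep{Kle}.

\begin{theorem}\label{thm:curse}
Let $k=2$ and $\sigma\ge2$. If the learner sees only its payoff, its expected regret on smoothed piecewise constant functions is $\Omega(\min\{T,\sigma^{d/(d+2)}T^{(d+1)/(d+2)}\})$.
\end{theorem}
\begin{proof}
Put $w=1/\lceil\max\{4\sigma,(2\sigma^2T)^{1/(d+2)}\}\rceil$ and $h=\sigma w/8\le1/32$. Cut the domain into cubes of side $w$. Let $\theta$ be the center of a uniformly random cube, and let $S_\theta$ be that cube's interior.

On instance $0$, the thresholds are uniform and $f_t$ is a constant given by a fair coin. Instance $\theta$ does the same with probability $1-2h$. With probability $2h$, it draws $r$ uniformly from $(0,w/2)$ and uses the thresholds $\theta_j\pm r$. It then sets $f_t=1$ on $\prod_j[\theta_j-r,\theta_j+r)$, and equal to a fair coin elsewhere. Each threshold has density at most $1+4h/w\le\sigma$.

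We have $g_0=1/2$ and $b_\theta(x)=g_\theta(x)=1/2+h(1-2\|x-\theta\|_\infty/w)_+$. So Lemma~\ref{lem:test} applies with $\kappa=5hw^d$, for which $\kappa hT=5\sigma^2w^{d+2}T/64\le1/16$.
\end{proof}

\subsection{No-Regret Algorithm for Cumulative Payoffs}\label{sec:alg}

The algorithm relies on the following lemma, proved in Section~\ref{sec:tree}. Note the order of the quantifiers: the set $Q$ depends only on $p$, and it works for all $F$ at once.

\begin{lemma}\label{lem:bracket}
Let $n\ge1$, $N=2^n$ and $C_d=(3n+1)^d$. Let $p$ be a finitely supported measure on $[0,1]^d$ with total mass $|p|\le1$. There is a nonempty set $Q\subseteq[0,1]^d$, and for each $x\in[0,1]^d$ there are linear forms $L_x,U_x$ in the values $(F(y))_{y\in Q}$, such that:
\begin{enumerate}
\item[(a)] $|Q|\le C_d\max\{1,N|p|\}$.
\item[(b)] The coefficient vectors of $L_x$ and $U_x$ have $\ell_1$ norm at most $C_d$.
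\item[(c)] $L_xF\le F(x)\le U_xF$ for every $x$ and every cumulative $F$.
\item[(d)] $\int(U_xF-L_xF)\,dp(x)\le C_d\|F\|/N$ for every cumulative $F$.
\end{enumerate}
\end{lemma}

\begin{algorithm}[ht]
{\bf input}: $\eta$, $\gamma$, $N=2^n$\smallskip\\
{\bf for} $t=1,2,\dots,T$ {\bf do}
\begin{enumerate}
\item Define $p_t(i)\propto\exp\big(\eta\sum_{s<t}\hat u_s(i)\big)$ for $i\in[M]$.
\item For each $l$, apply Lemma~\ref{lem:bracket} to the law of $\phi_l(x_{t,i})$ under $i\sim p_t$, obtaining a set $Q_l$. Let $\calQ=\{(l,y):y\in Q_l\}$.
\item For each $i$ and $l$, take the form $U$ at $\phi_l(x_{t,i})$ if $c_l(x_{t,i})\ge0$, and the form $L$ otherwise. Multiply it by $Bc_l(x_{t,i})$, and call the resulting coefficients $z_i(l,y)$.
\item With probability $1-\gamma$, play $x_{t,i}$ for $i\sim p_t$, and set $\hat u_t\equiv0$.
\item Otherwise, probe a uniformly random $(l,y)\in\calQ$. For all $i$, set
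\[
\hat u_t(i)=\frac{|\calQ|}{\gamma}\,z_i(l,y)\,F_{t,l}(y).
\]
\end{enumerate}
\caption{Exponential weights with adaptive brackets}\label{alg:main}
\end{algorithm}

We first isolate the analysis of the weights, since it will be used twice. Let $\E_t$ denote expectation over the learner's random choices in round $t$, given everything that precedes them.

\begin{lemma}\label{lem:ew}
Suppose that the learner follows an expert drawn from $p_t(i)\propto\exp(\eta\sum_{s<t}\hat u_s(i))$, except that with probability $\gamma$ it probes. Let $u_t(i)=\E_t\hat u_t(i)$. Suppose that, for all $t$ and $i$,
\[
u_t(i)\ge f_t(x_{t,i}),\qquad
\sum_jp_t(j)\big(u_t(j)-f_t(x_{t,j})\big)\le\beta,\qquad
|\hat u_t(i)|\le V,\qquad \E_t\hat u_t(i)^2\le V.
\]
If $\eta V\le1/2$, then the expected regret is at most $2\ln M/\eta+(2\eta V+\beta+\gamma)T$.
\end{lemma}
\begin{proof}
We use $e^z\le1+z+z^2$ for $z\le1$. Let $W_t=\sum_i\exp(\eta\sum_{s<t}\hat u_s(i))$. Then
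\[
\ln\frac{W_{t+1}}{W_t}\le\sum_ip_t(i)\big(\eta\hat u_t(i)+\eta^2\hat u_t(i)^2\big).
\]
Summing over $t$, and using $W_1=M$ and $\ln W_{T+1}\ge\eta\max_i\sum_t\hat u_t(i)$, we get
\begin{equation}\label{eq:ew1}
\E\max_i\sum_t\hat u_t(i)\le\E\sum_t\sum_ip_t(i)u_t(i)+\frac{\ln M}{\eta}+\eta VT.
\end{equation}

Next, $D_t(i)=u_t(i)-\hat u_t(i)$ has conditional mean zero and conditional variance at most $V$. Also $\eta D_t(i)\le1$. So $\E_te^{\eta D_t(i)}\le e^{\eta^2V}$. Multiplying over $t$, summing over $i$ and applying Jensen's inequality gives
\begin{equation}\label{eq:ew2}
\E\max_i\sum_tD_t(i)\le\frac{\ln M}{\eta}+\eta VT.
\end{equation}

Since $f_t(x_{t,i})\le\hat u_t(i)+D_t(i)$, the expected payoff of the best expert is at most the sum of the right sides of \eqref{eq:ew1} and \eqref{eq:ew2}. Finally, the learner's conditional expected payoff in round $t$ is at least $\sum_ip_t(i)f_t(x_{t,i})-\gamma$. This is at least $\sum_ip_t(i)u_t(i)-\beta-\gamma$.
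\end{proof}

\begin{theorem}\label{thm:main}
With suitable parameters, the expected regret of Algorithm~\ref{alg:main} on cumulative payoffs is at most
\[
8\,mB\,(\log_216T)^d\;T^{3/4}(\ln M)^{1/4}.
\]
\end{theorem}
\begin{proof}
Put $A=mB(\log_216T)^d$ and $\epsilon=(\ln M/T)^{1/4}$. The claimed bound is $8A\epsilon T$. The regret never exceeds $T$, so we may assume $A\epsilon\le1/4$. Set
\[
n=\lceil\log_2(1/\epsilon)\rceil,\qquad\gamma=A\epsilon,\qquad\eta=\epsilon^3/A.
\]
Then $1/\epsilon\le N\le2/\epsilon$. Also $3n+1\le\log_216T$, so $mBC_d\le A$.

The conditional mean of the estimate is $u_t(i)=\sum_{(l,y)\in\calQ}z_i(l,y)F_{t,l}(y)$. By Lemma~\ref{lem:bracket}(c) and the choice of forms in Step 3, $u_t(i)\ge f_t(x_{t,i})$. By (d), the difference has average at most $mBC_d/N\le A\epsilon$ under $p_t$. So we can take $\beta=A\epsilon$.

By (a) and (b), $|\calQ|\le AN$ and $\|z_i\|_1\le A$. Therefore
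\[
|\hat u_t(i)|\le\frac{A^2N}{\gamma},\qquad
\E_t\hat u_t(i)^2\le\frac{|\calQ|}{\gamma}\|z_i\|_2^2\le\frac{A^3N}{\gamma}.
\]
Both are at most $V=2A^2/\epsilon^2$, and $\eta V=2A\epsilon\le1/2$. Lemma~\ref{lem:ew} now bounds the expected regret by $(2+4+1+1)A\epsilon T$.
\end{proof}

\begin{corollary}\label{cor:smooth}
Let $G=\lceil k\sigma T\rceil$. For smoothed piecewise functions, there is an algorithm with expected regret at most
\[
32\big((2k+4)\log_216T\big)^d\,T^{3/4}\big(d\ln(G+1)\big)^{1/4}+d(3+\ln G).
\]
For $d=1$, there is one with expected regret at most $32(2k+4)T^{2/3}(\ln(G+1))^{1/3}+3+\ln G$.
\end{corollary}
\begin{proof}
Use the $(G+1)^d$ grid points as experts. Combine Observations~\ref{obs:jordan} and~\ref{obs:round} with Theorem~\ref{thm:main}, or with Theorem~\ref{thm:one} below when $d=1$.
\end{proof}

\noindent{\bf Running Time}. The construction in the next subsection only computes weighted medians. One round of Algorithm~\ref{alg:main} therefore takes a number of arithmetic operations polynomial in $M$, $m$ and $C_dN$. In Corollary~\ref{cor:smooth}, this is polynomial in $k\sigma T$ for fixed $d$.

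\subsection{A Data Structure for Brackets}\label{sec:tree}

We build a search tree on the first coordinate that is balanced with respect to $p$, and we stop splitting once a node has mass at most $1/N$. Each internal node carries a structure of the same kind for the remaining coordinates. A node with less mass gets a smaller structure, and this keeps the total size nearly linear in $N$.

\begin{proof}[Proof of Lemma~\ref{lem:bracket}]
We use induction on $d$. For $d=0$ the domain is a single point and a cumulative function is a nonnegative number. We take $L_xF=U_xF=F$.

For $d\ge1$, write $x=(s,x')$. Extend $F$ by $F(-1,\cdot)=0$ and $F(2,\cdot)=F(1,\cdot)$. For any $\alpha<\beta$ in $[0,1]\cup\{-1,2\}$, the function $F(\beta,\cdot)-F(\alpha,\cdot)$ is cumulative in $d-1$ variables. Indeed, its values and mixed differences are values or mixed differences of $F$, or zero. Its norm is $F(\beta,\one)-F(\alpha,\one)$. Over disjoint open intervals $(\alpha,\beta)$, these norms sum to at most $\|F\|$.

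\emph{The tree.} Nodes are open intervals $I=(\alpha_I,\beta_I)$, and the root is $(-1,2)$. Let $p(I)$ be the mass of the points whose first coordinate lies in $I$. If $p(I)\le1/N$, then $I$ is a leaf. Otherwise, choose a pivot $\mu_I\in I\cap[0,1]$ such that $(\alpha_I,\mu_I)$ and $(\mu_I,\beta_I)$ each have mass at most $p(I)/2$. These two intervals are the children of $I$.

Nodes at the same depth are disjoint, and a node at depth $j$ has mass at most $2^{-j}$. So internal nodes occur only at depths $0,\dots,n-1$.

For an internal node $I$, put
\[
F_I=F(\mu_I,\cdot)-F(\alpha_I,\cdot).
\]
Let $p_I$ be the restriction of $p$ to $\{\mu_I\le s<\beta_I\}$, projected onto $x'$. The induction hypothesis for $p_I$ gives a set $Q_I$ and forms $L^I,U^I$. Summing depth by depth over internal nodes, we have
\begin{equation}\label{eq:levels}
\sum_I\|F_I\|\le n\|F\|,\qquad\sum_Ip(I)\le n|p|.
\end{equation}

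\emph{The forms.} Every $s\in[0,1]$ is either a pivot or lies in exactly one leaf. In the first case put $s^-=s^+=s$. In the second case let $(s^-,s^+)$ be that leaf.

Let $R(s)$ be the set of internal nodes $I$ with $\mu_I\le s<\beta_I$. These nodes lie on the search path of $s$, so there are at most $n$ of them. Their intervals $(\alpha_I,\mu_I]$ partition $(-1,s^-]$. Hence
\begin{equation}\label{eq:tele}
F(s^-,x')=\sum_{I\in R(s)}F_I(x').
\end{equation}
Since $F(s,\cdot)-F(s^-,\cdot)$ is cumulative, and hence nonnegative and monotone,
\begin{equation}\label{eq:rem}
0\le F(s,x')-F(s^-,x')\le F(s^+,\one)-F(s^-,\one).
\end{equation}
Define
\[
L_xF=\sum_{I\in R(s)}L^I_{x'}F_I,\qquad
U_xF=\sum_{I\in R(s)}U^I_{x'}F_I+F(s^+,\one)-F(s^-,\one).
\]
Let $Q$ consist of the point $\one$ and, for each internal node $I$, the point $(\mu_I,\one)$ and the set $\{\alpha_I,\mu_I\}\times Q_I$. We omit points whose first coordinate is $-1$. Every endpoint of a leaf is $-1$, $2$ or a pivot, so the forms use only values of $F$ on $Q$.

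\emph{The four properties.} Property (c) follows from \eqref{eq:tele}, \eqref{eq:rem} and the induction hypothesis. For (b), the coefficient norm is at most $2nC_{d-1}+2\le C_d$.

For (a), every internal node has $\max\{1,N|p_I|\}\le Np(I)$. So \eqref{eq:levels} gives
\[
|Q|\le1+\sum_I\big(2C_{d-1}Np(I)+1\big)\le1+3nC_{d-1}N|p|\le C_d\max\{1,N|p|\}.
\]

For (d), note that $I\in R(s)$ exactly on the set to which $p$ was restricted in defining $p_I$. Thus
\begin{align*}
\int(U_xF-L_xF)\,dp
&=\sum_{I\text{ internal}}\int(U^I_{x'}F_I-L^I_{x'}F_I)\,dp_I
 +\sum_{I\text{ leaf}}p(I)\big(F(\beta_I,\one)-F(\alpha_I,\one)\big)\\
&\le\frac{C_{d-1}}{N}\sum_{I\text{ internal}}\|F_I\|+\frac{\|F\|}{N}
\;\le\;\frac{(nC_{d-1}+1)\|F\|}{N}\;\le\;\frac{C_d\|F\|}{N}.\qedhere
\end{align*}
\end{proof}

\subsection{Dimension One}\label{sec:one}

On a line, the learner's ordinary plays already provide brackets, so it never has to probe.

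\begin{theorem}\label{thm:one}
For cumulative payoffs with $d=1$, there is an algorithm with expected regret at most $8\,mB\,T^{2/3}(\ln M)^{1/3}$.
\end{theorem}
\begin{proof}
Put $A=mB$ and $\epsilon=(\ln M/T)^{1/3}$. As before, we may assume $A\epsilon\le1/4$. Let $N=\lceil1/\epsilon\rceil$, $\eta=\epsilon^2/A$ and $\gamma=0$.

Fix $t$ and $l$, and write $y_i=\phi_l(x_{t,i})$. Partition $[0,1)$ into intervals $J_i$ of length $p_t(i)$, arranged in increasing order of $y_i$. The function $\tilde F$ that equals $F_{t,l}(y_i)$ on $J_i$ is nondecreasing. Cut $[0,1)$ into $N$ equal blocks, and let $\bar F_b$ be the average of $\tilde F$ on block $b$. Set $\bar F_0=0$ and $\bar F_{N+1}=1$. If $s$ lies in block $b(s)$, then
\[
\bar F_{b(s)-1}\le\tilde F(s)\le\bar F_{b(s)+1}.
\]
Averaging over $s\in J_i$ gives lower and upper brackets for $F_{t,l}(y_i)$. Their width has $p_t$-average $\frac1N\sum_{b=1}^N(\bar F_{b+1}-\bar F_{b-1})\le2/N$.

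After following expert $i\sim p_t$, draw $s$ uniformly from $J_i$. Then $s$ is uniform on $[0,1)$, so $N\cdot1[b(s)=b]\,F_{t,l}(y_i)$ is an unbiased estimate of $\bar F_b$. Substituting these estimates gives unbiased estimates of all the brackets. Each takes values in $[0,N]$ and has mean at most $1$, so its second moment is at most $N$.

Combine the estimates over $l$ as in Step 3 of Algorithm~\ref{alg:main}. Lemma~\ref{lem:ew} then applies with $\beta=2A\epsilon$ and $V=2A^2/\epsilon\ge A^2N$. It gives the bound $(2+4+2)A\epsilon T$.
\end{proof}

\section{Lower Bounds for One-Bit Feedback}

Our hard instances are \emph{public projects}. In each round, $d$ agents have values $v\in[0,1]^d$, and the learner proposes payments $x\in[0,1]^d$. The project goes ahead if $x\le v$, and this bit is the only feedback. The payoff is $c(x)\,1[x\le v]$ for a known function $c$. It is a cumulative payoff with $m=B=1$, $\phi(x)=\one-x$ and $F(y)=\prod_j1[y_j\ge1-v_j]$. A probe at $y$ is the play $\one-y$.

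\subsection{The Exponent $3/4$ Is Optimal}

In the \emph{funding problem} there are two agents and $c(x)=1[x_1+x_2\ge1]$. The learner earns $1$ if both agents accept and their payments cover a unit cost. If each value has conditional density at most $\sigma$, the regret is $\tilde O(T^{3/4}\log^{1/4}(\sigma T))$. To see this, round payments up to a grid, and apply Theorem~\ref{thm:main} and the first claim of Observation~\ref{obs:round}.

\begin{theorem}\label{thm:fund}
Every algorithm for the funding problem has expected regret $\Omega(T^{3/4})$. This holds for i.i.d.\ values whose marginal densities are $O(\sqrt T)$, and against a fixed set of $O(\sqrt T)$ actions.
\end{theorem}
\begin{proof}
Let $G=\lceil8T^{1/4}\rceil$, $\delta=1/(2G)$, $w=\delta/G$ and $h=1/(3G)$. The value vector is always a random \emph{base point} minus independent uniform noise from $[0,w/4]^2$. Its marginal densities are therefore at most $4/w=O(\sqrt T)$.

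On instance $0$, the base point is $(1,1)$ or $(w,w)$, each with probability $1/3$. With probability $h$ each, it is one of the points
\[
q_i=\big(\tfrac14+i\delta,\ \tfrac34-(i+1)\delta\big),\qquad0\le i<G.
\]
Call $x$ feasible if $x_1+x_2\ge1$. Only the base point $(1,1)$ can accept a feasible proposal. So $g^*=1/3$, and every infeasible proposal has gap $1/3$.

Let $\theta=(i,j)$ be uniform on $\{0,\dots,G-1\}^2$, and put $s_\theta=1/4+i\delta+jw$. Instance $\theta$ replaces $q_i$ by $e_\theta=(s_\theta+w,1-s_\theta)$. Note that $q_i\le e_\theta\le q_i+(\delta,\delta)$. Let $S_\theta$ be the set of feasible $x\le e_\theta$.

The proposal $x_\theta=(s_\theta+w/2,\,1-s_\theta-w/2)$ has expected payoff $1/3+h$ on instance $\theta$, and it is also optimal on instance $0$. Outside $S_\theta$ the payoff is unchanged. This gives condition (i) of Lemma~\ref{lem:test}. A point of $S_\theta$ has $x_1\in[s_\theta,s_\theta+w]$, so every $x$ lies in at most two of these sets. This gives (ii).

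We turn to (iii). If $b_\theta(x)\ne b_0(x)$, then $x\le e_\theta$, and some coordinate $r$ satisfies
\[
q_{i,r}-w/4<x_r\le q_{i,r}+\delta.
\]
For a given $x$, this is possible for at most four values of $i$. At such a point, the base point $(1,1)$ always accepts and $(w,w)$ never does. So $b_\theta(x)\in[1/3,2/3]$, and the fraction in (iii) is at most $9h^2/2$.

For infeasible $x$, the average in (iii) is thus at most $(9h^2/2)(4/G)=54h^3$. For feasible $x$, the two means differ only if $x\in S_\theta$, so the average is at most $(9h^2/2)(2/G^2)=81h^4$. Hence (iii) holds with $\kappa=162h^3$, and $\kappa hT=2T/G^4\le1/16$.

The expected regret is therefore at least $hT/4$. The $G^2$ points $x_\theta$ contain an optimal action of every instance, so they suffice as comparators.
\end{proof}

Since extra coordinates can be ignored, the exponent of $T$ in Theorem~\ref{thm:main} is optimal for every $d\ge2$. The exponent of $\ln M$ is optimal too. Split the horizon into $D$ phases, draw an independent instance for each, and use all sequences of points $x_\theta$ as experts. The expected regret is $\Omega(D^{1/4}T^{3/4})$, while $\ln M=O(D\log T)$.

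\subsection{Revenue from Many Agents}

The funding problem makes exploration costly through a discontinuous $c$. Nearly the same cost arises in the \emph{revenue problem}, where $c(x)=\frac1d\sum_jx_j$. Here, rounding payments down to multiples of $1/T$ loses at most $1$ in total. So Theorem~\ref{thm:main} gives regret $\tilde O(T^{3/4})$ against worst-case values.

\begin{theorem}\label{thm:revenue}
Fix $d\ge4$. Every algorithm for the revenue problem has expected regret $\Omega(T^{(3d-3)/(4d-3)}/\log^dT)$, even for i.i.d.\ values.
\end{theorem}
\begin{proof}
Implied constants depend only on $d$, and $n$ is a large integer to be chosen.

\emph{The instances.} On instance $0$, the values are independent unit exponentials capped at $1$. With $s=\sum_jx_j$, we have $b_0(x)=e^{-s}$ and $g_0(x)=se^{-s}/d$. The maximum is attained at $s=1$, and
\begin{equation}\label{eq:gap}
\gap(x)\ge\frac{(1-s)^2}{2ed}\qquad\text{for }s\le1.
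\end{equation}
Let $\theta$ be uniform on the set where $\sum_j\theta_j=1$ and $|\theta_j-1/d|\le1/(2d^2)$ for $j<d$. All its coordinates are at least $1/(2d)$. We will add an atom at $\theta$, and remove the same mass from below $\theta$ in a way that few proposals can detect.

Let $\rho=1/(4d)$. For $l\ge0$, let $W_l$ be the distribution function of the uniform law on $[0,2^{-l}\rho]$. Put $W_{-1}=0$ and $D_l=W_l-W_{l-1}\ge0$. Let $\nu$ be the signed measure on $[0,\rho]^d$ with distribution function
\[
K(z)=\sum_{l_1+\dots+l_d\le n}\ \prod_jD_{l_j}(z_j).
\]
It has total mass $1$, and its density is at most $(n+1)^d2^n\rho^{-d}$ in absolute value. Put $\lambda=\rho^d/(e(n+1)^d2^n)$ and $h=\lambda/d$.

Instance $\theta$ adds an atom of mass $\lambda$ at $\theta$, and subtracts $\lambda$ times the image of $\nu$ under $z\mapsto\theta-z$. The original density is at least $1/e$ on $\theta-[0,\rho]^d$, so the result is a probability measure. We have
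\[
b_\theta(x)=b_0(x)+\lambda\,\Gamma(\theta-x),\qquad\text{where }\Gamma(z)=1[z\ge0]-K(z).
\]

\emph{The support of $\Gamma$.} Clearly $\Gamma(0)=1$, and $\Gamma(z)=0$ unless $z\ge0$. For $u>0$ we have $\sum_lD_l(u)=1$, so $0\le\Gamma\le1$. If $z\in(0,1]^d$ and $\Gamma(z)\ne0$, then some product with $l_1+\dots+l_d>n$ is nonzero. For $u\le1$, $D_l(u)\ne0$ implies $u\le2^{1-l}$. Therefore
\begin{equation}\label{eq:cross}
\Gamma(\theta-x)\ne0\quad\Longrightarrow\quad x\le\theta\ \text{ and }\ \prod_j(\theta_j-x_j)\le2^{d-n}.
\end{equation}

Fix $x$ and let $\tau=1-\sum_jx_j$. If $\tau\le0$, then \eqref{eq:cross} holds with probability zero over $\theta$, so assume $\tau>0$. If $x\le\theta$, then $\theta-x$ lies in the simplex $\{z\ge0:\sum_jz_j=\tau\}$. This has probability $O(\tau^{d-1})$.

Some coordinate of a point in this simplex is at least $\tau/d$. Under \eqref{eq:cross}, the other $d-1$ coordinates then have product $O(2^{-n}/\tau)$. The volume of $\{u\in[0,1]^{d-1}:\prod_ju_j\le\epsilon\}$ is $O(\epsilon(1+\ln(1/\epsilon))^{d-2})$ for $\epsilon\le1$. Hence
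\begin{equation}\label{eq:prob}
\pi\{\theta:\Gamma(\theta-x)\ne0\}
=O\big(\min\{\tau^{d-1},\,n^{d-2}2^{-n}/\tau\}\big)
=O\big(n^{d-2}\,2^{-n(1-3/d)}\,\tau^2\big).
\end{equation}
For the last step, use the first term when $\tau\le2^{-n/d}$ and the second otherwise.

\emph{Applying Lemma~\ref{lem:test}.} Let $S_\theta=\{x\le\theta:\gap(x)<h\}$. We have $g_\theta(\theta)=g^*+h$ and $g_\theta\le g_0+h$, and $g_\theta=g_0$ unless $x\le\theta$. So (i) holds. By \eqref{eq:gap}, points of $S_\theta$ have $\tau=O(\sqrt h)$, so (ii) holds for large $n$.

For large $n$, \eqref{eq:cross} forces some $x_j\ge1/(4d)$, as well as $\sum_jx_j\le1$. So $b_\theta(x)$ is bounded away from $0$ and $1$ wherever it differs from $b_0(x)$. By \eqref{eq:gap} and \eqref{eq:prob}, condition (iii) holds with $\kappa=O(h^2n^{d-2}2^{-n(1-3/d)})$.

Since $h=\Theta(2^{-n}n^{-d})$, we get $\kappa hT=O(2^{-n(4-3/d)}T)$. Choose $2^n$ to be a sufficiently large constant multiple of $T^{d/(4d-3)}$. The expected regret is then at least $hT/4$, as claimed.
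\end{proof}

\section{Applications}

We now apply Theorem~\ref{thm:main} to pricing. None of the results in this section assumes smoothing.

\medskip\noindent\emph{Posted prices for $K$ options.} In each round a buyer has values $v\in[0,1]^K$, and the seller posts nonnegative prices $x$. The buyer takes an option maximizing $v_i-x_i$, provided that this maximum is nonnegative. Ties go to the smallest index. The seller sees only the choice, and earns the price paid. The options may be items offered to a unit-demand buyer. They may also be all the nonempty bundles of a set of goods, in which case price vectors describe all deterministic truthful mechanisms for one buyer that charge nothing for the empty bundle.

\begin{corollary}\label{cor:price}
Against any adaptive sequence of buyers, the seller can guarantee expected regret at most
\[
8K(\log_216T)^K\,T^{3/4}\big(K\ln(T^2+1)\big)^{1/4}+3
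\]
with respect to the best price vector in hindsight.
\end{corollary}
\begin{proof}
Capping prices at $1$ never lowers the revenue, so we take $X=[0,1]^K$.

\emph{The payoff is cumulative.} Define $\phi_i(x)_i=1-x_i$, and $\phi_i(x)_j=(1+x_j-x_i)/2$ for $j\ne i$. Put
\[
F_i(y)=1[y_i\ge1-v_i]\;\prod_{j<i}1[2y_j-1>v_j-v_i]\;\prod_{j>i}1[2y_j-1\ge v_j-v_i].
\]
This function is cumulative, and the buyer takes option $i$ exactly when $F_i(\phi_i(x))=1$. The revenue is $\sum_ix_iF_i(\phi_i(x))$, so $m=d=K$ and $B=1$.

\emph{Probes.} Given $(i,y)$, put $w_j=2y_j-1$ for $j\ne i$, and post
\[
x_i=\max\big\{1-y_i,\ \max_{j\ne i}(-w_j)\big\},\qquad x_j=x_i+w_j.
\]
These prices are nonnegative. The buyer prefers $i$ to every other option exactly when the two products in $F_i(y)$ equal $1$. In that case $v_i\ge v_j-w_j\ge-w_j$ for all $j\ne i$, so $v_i\ge x_i$ is equivalent to $v_i\ge1-y_i$. Thus the buyer takes option $i$ exactly when $F_i(y)=1$.

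\emph{Discretization.} We use Nisan's discounting argument \citep[see][]{CHK}. Let $\epsilon=1/T$, and suppose that
\begin{equation}\label{eq:disc}
(1-\epsilon)x_j-\epsilon^2\le x'_j\le(1-\epsilon)x_j\qquad\text{for all }j.
\end{equation}
A buyer who takes option $i$ at prices $x$ takes some option $j$ at prices $x'$. Adding the two preference inequalities gives $x_j-x'_j\ge x_i-x'_i$. So $\epsilon x_j+\epsilon^2\ge\epsilon x_i$, and hence $x'_j\ge x_i-3\epsilon$.

It therefore costs at most $3$ to use as experts the $(T^2+1)^K$ price vectors whose entries are multiples of $\epsilon^2$. Theorem~\ref{thm:main} completes the proof.
\end{proof}

\noindent\emph{Personalized prices.} Suppose that each buyer arrives with an adversarial context $z\in\mathbb{R}^D$, where $\|z\|_1\le1$. The benchmark is the best rule $z\mapsto\mathrm{clip}(Wz)$ with $W\in[-1,1]^{K\times D}$, where $\mathrm{clip}$ projects onto $[0,1]^K$. Round $W$ to a matrix $W'$ on a grid of spacing $\epsilon^2/2$. The prices $\max\{0,(1-\epsilon)\,\mathrm{clip}(W'z)-\epsilon^2/2\}$ then satisfy \eqref{eq:disc}. So $\ln M=O(KD\log T)$, and the regret is $\tilde O(D^{1/4}T^{3/4})$ for fixed $K$. No relation between contexts and values is assumed.

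\medskip\noindent\emph{Several buyers.} Suppose that $r$ buyers with arbitrary values are visited in a fixed order in each round. Each is offered at most $K$ options, which are a fixed function of the earlier choices. Prices in $[0,1]$ may also depend on those choices, and the payoff is the revenue divided by $r$.

For each sequence of choices, its indicator is a product of $r$ cumulative functions of disjoint features. Each factor is one of the functions $F_i$ above, or $\prod_j1[x_j>v_j]$ for a buyer who takes nothing. The product is probed by posting the corresponding probe prices along that sequence. Theorem~\ref{thm:main} therefore applies with $d=rK$ and $m\le(K+1)^r$. For fixed $r$ and $K$, it gives regret $\tilde O(T^{3/4}\log^{1/4}M)$ against any $M$ such mechanisms.

\begin{thebibliography}{99}

\bibitem[Auer et~al.(2002)]{ACFS}
P.~Auer, N.~Cesa-Bianchi, Y.~Freund, and R.~Schapire. The nonstochastic multiarmed bandit problem. \emph{SIAM Journal on Computing}, 2002.

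\bibitem[Balcan et~al.(2018)]{BDV}
M.-F.~Balcan, T.~Dick, and E.~Vitercik. Dispersion for data-driven algorithm design, online learning, and private optimization. In \emph{FOCS}, 2018.

\bibitem[Balcan et~al.(2020)]{BDP}
M.-F.~Balcan, T.~Dick, and W.~Pegden. Semi-bandit optimization in the dispersed setting. In \emph{UAI}, 2020.

\bibitem[Bentley(1980)]{Ben}
J.~L.~Bentley. Multidimensional divide-and-conquer. \emph{Communications of the ACM}, 1980.

\bibitem[Bernasconi et~al.(2024)]{BCCF}
M.~Bernasconi, M.~Castiglioni, A.~Celli, and F.~Fusco. No-regret learning in bilateral trade via global budget balance. In \emph{STOC}, 2024.

\bibitem[Castiglioni et~al.(2026)]{CLM}
M.~Castiglioni, A.~Lunghi, and A.~Marchesi. The sample complexity of uniform approximation for multi-dimensional CDFs and fixed-price mechanisms. Preprint, 2026.

\bibitem[Cesa-Bianchi et~al.(2023)]{CCCFL}
N.~Cesa-Bianchi, T.~Cesari, R.~Colomboni, F.~Fusco, and S.~Leonardi. Repeated bilateral trade against a smoothed adversary. In \emph{COLT}, 2023.

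\bibitem[Chawla et~al.(2007)]{CHK}
S.~Chawla, J.~Hartline, and R.~Kleinberg. Algorithmic pricing via virtual valuations. In \emph{EC}, 2007.

\bibitem[Cohen-Addad and Kanade(2016)]{CK}
V.~Cohen-Addad and V.~Kanade. Online optimization of smoothed piecewise constant functions. arXiv:1604.01999, 2016.

\bibitem[Gupta and Roughgarden(2016)]{GR}
R.~Gupta and T.~Roughgarden. A PAC approach to application-specific algorithm selection. In \emph{ITCS}, 2016.

\bibitem[Haghtalab et~al.(2021)]{HRS}
N.~Haghtalab, T.~Roughgarden, and A.~Shetty. Smoothed analysis with adaptive adversaries. In \emph{FOCS}, 2021.

\bibitem[Kleinberg(2004)]{Kle}
R.~Kleinberg. Nearly tight bounds for the continuum-armed bandit problem. In \emph{NIPS}, 2004.

\bibitem[Kleinberg and Leighton(2003)]{KL}
R.~Kleinberg and T.~Leighton. The value of knowing a demand curve: Bounds on regret for online posted-price auctions. In \emph{FOCS}, 2003.

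\bibitem[Mirfakhar et~al.(2026)]{MBB}
A.~Mirfakhar, M.-F.~Balcan, and H.~Beyhaghi. Efficient online proportional sampling with applications to smoothed online learning. arXiv:2607.10963, 2026.

\bibitem[Smolyak(1963)]{Smo}
S.~A.~Smolyak. Quadrature and interpolation formulas for tensor products of certain classes of functions. \emph{Doklady Akademii Nauk SSSR}, 1963.

\end{thebibliography}
\end{document}
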